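# Dynamic sampling and the density of unions of Vapnik-Chervonenkis classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of learning a countable union of concept classes, of VC dimensions $d_1,d_2,\ldots$, by the dynamic sampling method of Linial, Mansour and Rivest [15]. For every sequence of dimensions we determine the worst-case sample complexity, leading constant included. A target in one of the first $k$ classes can be learned from $(1+o(1))\rho_k/\epsilon$ examples, where $\rho_k$ is an explicit function of $d_1,\ldots,d_k$, and in general no smaller number suffices. This is less than what one obtains from the VC dimension of the union, or by dividing the confidence among the classes. The proof rests on a new bound on the edge density of a union of VC classes. When $d_i=i$ we also show that the term following $k/\epsilon$ has order exactly $\sqrt{k\ln k}/\epsilon$ for randomized hypotheses, and that not knowing $k$ provably increases it.

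## 1 Introduction

### 1.1 Learning with Dynamic Sampling

A *concept* is a subset of an instance space $X$, identified with its indicator function. The learner receives independent examples $(x,T(x))$, where $x$ has an unknown distribution $P$ and $T$ is an unknown target in a class $\mathcal C$. It *pac-learns* $\mathcal C$ if, for all $P$ and $T$, with probability at least $1-\delta$ it halts and outputs a set $C$ with $P(C\oplus T)\le\epsilon$. We do not require $C\in\mathcal C$. Under *dynamic sampling*, the learner decides from the examples seen so far whether to draw more. Each batch of examples is a *stage*.

A *randomized hypothesis* is a function $f:X\to[0,1]$, read as the probability of predicting 1. Its error on a random example $(x,y)$ is $\mathrm{err}(f)=\mathbb E|f(x)-y|$, which is affine in $f$.

The *trace* of a class $\mathcal H$ on $x=(x_1,\ldots,x_n)$ is
$$\mathcal H|x=\{(C(x_1),\ldots,C(x_n)):C\in\mathcal H\}.$$
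A sample $(x,y)$ *fits* $\mathcal H$ if $y\in\mathcal H|x$. The VC dimension of $\mathcal H$ is the largest $n$ for which some trace is all of $\{0,1\}^n$. We assume that concepts, and the sets $\{x:y\in\mathcal H|x\}$, are measurable.

**Definition 1.1** *A* decomposition *of $\mathcal C$ with dimensions $d_1,d_2,\ldots$ is a representation $\mathcal C=\mathcal C_1\cup\mathcal C_2\cup\cdots$ in which $\mathcal C_i$ has VC dimension at most $d_i$. It is* uniform *if $d_i$ is computable from $i$, and an algorithm can decide from $i$ and a sample whether the sample fits $\mathcal C_i$.*

We write $\mathcal C_{\le k}=\mathcal C_1\cup\cdots\cup\mathcal C_k$. We use $\lg$ for $\log_2$, and $h$ for the binary entropy function in bits.

### 1.2 Previous Results about Decomposable Classes

The main theorem of Linial, Mansour and Rivest [15] treats uniform decompositions with $d_i=i$. Their learner is not told $k$, and learns any $T\in\mathcal C_k$ from
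$$\max\Big(\frac4\epsilon\ln\frac{8k^2}\delta,\ \frac{8k}\epsilon\ln\frac{13}\epsilon\Big)$$
examples. For enumerable classes, where $d_i=0$, their bound is $\frac1\epsilon\ln\frac{2k^2}\delta$. Benedek and Itai [4] studied decomposable classes independently. Schuurmans and Greiner [17] used stopping rules to reduce the constants for a single class.

For a single class of dimension $d$, Hanneke [11] proved that $O((d+\ln\frac1\delta)/\epsilon)$ examples suffice, matching the lower bound of [9]. Haussler, Littlestone and Warmuth [13] bounded the edge density of every trace by $d$ and deduced an expected error of $d/n$, whose constant is optimal [14]. Aden-Ali et al. [2] convert any density bound into a pac bound at the cost of a constant factor. Mathiasen, Qian and Zhivotovskiy [16] extended the edge counting to vectors outside the class, and so settled agnostic learning up to constants.

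A union of $K$ classes of dimension $d$ has dimension $O(d+\ln K)$; see for instance [1, Lemma 2]. Thus [11] or [2], combined with doubling and testing, gives a dynamic learner with sample complexity
$$O\Big(\frac1\epsilon\Big(\max_{i\le k}d_i+\ln k+\ln\frac1\delta\Big)\Big). \tag{1}$$
This has the right order, and it is the best general bound we know of. It does not say what the search among the classes really costs, or how that cost combines with their dimensions.

### 1.3 Our contributions

For $d,\rho\ge0$ put
$$B(d,\rho)=\inf_{0<u\le1}u^{-d}\Big(\frac{1+u}2\Big)^{2\rho}
=\begin{cases}1&\rho\le d,\\ 2^{-2\rho(1-h(d/2\rho))}&\rho>d.\end{cases}$$
For $0<d<\rho$ the infimum is attained at $u=d/(2\rho-d)$. As a function of $\rho$, $B$ is continuous, nonincreasing, and tends to 0.

**Definition 1.2** *The* capacity *$\rho_k$ of the first $k$ classes is the largest $\rho$ with $\sum_{i\le k}B(d_i,\rho)\ge1$.*

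The capacity is nondecreasing in $k$. It is at least $\max_{i\le k}d_i$ and at least $\frac12\lg k$.

Our main result (Theorem 3.1) is a dynamic learner which, for every $T\in\mathcal C_{\le k}$, always halts within
$$\frac1\epsilon\Big(\rho_k+O(\rho_k^{2/3}L^{1/3}+L)\Big),\qquad L=\ln\frac{\rho_k+2}\delta, \tag{2}$$
examples. The implied constant is absolute. The leading term $\rho_k/\epsilon$ is optimal for *every* sequence of dimensions (Theorem 4.1). Here are three cases, with $\delta$ fixed and $k\to\infty$.

| Dimensions | Optimal number of examples |
|---|---|
| $d_i=0$ | $(\frac12+o(1))(\lg k)/\epsilon$ |
| $d_i=\lfloor\lg i\rfloor$ | $(2.20\ldots+o(1))(\lg k)/\epsilon$ |
| $d_i=i$ | $(1+o(1))\,k/\epsilon$ |

The constant in the middle row is $1/(2p)$, where $p\in(0,\frac12)$ solves $1-h(p)=p$. So the costs of dimension and of search do not simply add, which would give 1.5.

The usual reductions to a single class do not yield (2), even with sharp constants for that class. First, the sets of at most $d$ points together with their complements form a union of VC dimension $2d+1$, whereas its capacity is $d+O(\sqrt d)$. Second, suppose we divide $\delta$ among the classes and use the tail bound (7) below for each. This gives $0.69\lg k$ and $2.68\lg k$ in the first two rows.

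The new ingredient is Theorem 2.1, which says that the edge density of a union is at most its capacity. For $d_i=i$, the setting of [15], we go beyond the leading term (Theorem 4.2). With randomized hypotheses, and in units of $1/\epsilon$, the next term is asymptotically $\sqrt{\frac12k\ln k}$ if the learner is told $k$ as an upper bound on the index. If the learner is told nothing, it lies between $\sqrt{k\ln k}$ and $\sqrt{2k\ln k}$.

These results concern sample complexity. Our learner is effective for uniform decompositions, but we claim no polynomial time bound. Its output may lie outside $\mathcal C$. That is unavoidable in (2), since outputs from the class can cost an extra factor $\ln\frac1\epsilon$ [6].

## 2 The density of a union

Two vectors of $\{0,1\}^n$ are *adjacent*, written $v\sim w$, if they differ in exactly one coordinate. Let $e(U)$ be the number of adjacent pairs, or *edges*, within $U$.

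**Definition 2.1** *The* density *of $V\subseteq\{0,1\}^n$ is the maximum of $e(U)/|U|$ over nonempty $U\subseteq V$ (zero if $V$ is empty). The density of a concept class is the supremum of the densities of its traces.*

### 2.1 Random projections

Fix $0<u<1$. Let $R$ contain each coordinate independently with probability $u$, and let $V_R$ be the projection of $V$ onto $R$. We show that a set of small VC dimension shrinks slowly under this projection, while a dense set shrinks quickly.

The first fact is standard. It goes back to Haussler [12], and a version appears in [20]. We prove it by the linear algebra method of [18].

**Lemma 2.1** *If $A\subseteq\{0,1\}^n$ has VC dimension at most $d$, then $\mathbb E|A_R|\ge u^d|A|$.*

**Proof:** On any set $J$ of $d+1$ coordinates, $A$ misses some pattern $b$. Then $\prod_{j\in J}(x_j-1+b_j)$ vanishes on $A$, so on $A$ the monomial $\prod_{j\in J}x_j$ equals a polynomial of lower degree. By induction, the monomials of degree at most $d$ span the real functions on $A$. Choose $|A|$ of them that form a basis. Those whose variables all lie in $R$ are linearly independent functions on $A_R$. Each basis monomial has this property with probability at least $u^d$. □

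For the second fact we first spread the edges evenly among the vertices by means of a potential. Potentials also arise in the maximum entropy orientations of [3].

**Lemma 2.2** *Let $U\subseteq\{0,1\}^n$ be connected, with density $\rho$ and $e(U)=\rho|U|$. There are weights $\mu(v)>0$ such that, with $p(v,w)=\mu(w)/(\mu(v)+\mu(w))$, every $v\in U$ satisfies*
$$\prod_{w\in U,\ w\sim v}\big(1-(1-u)p(v,w)\big)\le\Big(\frac{1+u}2\Big)^{2\rho}.$$

**Proof:** Put
$$c=-\ln\frac{1+u}2,\qquad g(t)=-\ln\Big(1-\frac{1-u}{1+e^{-t}}\Big),\qquad a(t)=\frac{g(t)-g(-t)}2 .$$
The function $s\mapsto-\ln(1-(1-u)s)$ is convex, and $\frac1{1+e^{-t}}+\frac1{1+e^t}=1$. Hence $g(t)+g(-t)\ge2c$, that is,
$$g(t)\ge c+a(t). \tag{3}$$
The function $a$ is odd. As $t\to\infty$ it tends to $-\frac12\ln u$, which exceeds $c$ because $\sqrt u<(1+u)/2$. Thus $\Psi(t)=\int_0^ta$ is even, and $\Psi(t)-c|t|$ is bounded below and tends to infinity with $|t|$.

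For $\psi:U\to\mathbb R$ define
$$\mathcal E(\psi)=\sum_{\{v,w\}}\big[\Psi(\psi_v-\psi_w)-c(\psi_v+\psi_w)\big]+2c\rho\sum_v\psi_v ,$$
where the first sum is over the edges of $U$. Since $e(U)=\rho|U|$, adding a constant to $\psi$ does not change $\mathcal E$. Normalize so that $\min\psi=0$. Then
$$\sum_{\{v,w\}}\min(\psi_v,\psi_w)=\int_0^\infty e(\{v:\psi_v>t\})\,dt\le\rho\sum_v\psi_v .$$
As $\psi_v+\psi_w=|\psi_v-\psi_w|+2\min(\psi_v,\psi_w)$, it follows that
$$\mathcal E(\psi)\ge\sum_{\{v,w\}}\big[\Psi(\psi_v-\psi_w)-c|\psi_v-\psi_w|\big].$$
Because $U$ is connected, the right side tends to infinity with $\max\psi$. So $\mathcal E$ attains its minimum.

At the minimum the derivative in each $\psi_v$ vanishes, which gives
$$\sum_{w\sim v}\big[c+a(\psi_w-\psi_v)\big]=2c\rho .$$
By (3), $\sum_{w\sim v}g(\psi_w-\psi_v)\ge2c\rho$. This is the assertion for $\mu(v)=e^{\psi_v}$. □

The next step uses Han's inequality, as in the entropy proof of the edge isoperimetric inequality [5, Chapter 4].

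**Lemma 2.3** *Under the hypotheses of Lemma 2.2, $\mathbb E|U_R|\le\big(\frac{1+u}2\big)^{2\rho}|U|$.*

**Proof:** Take $\mu$ and $p$ from Lemma 2.2. For a nonempty $F\subseteq U$ and $v\in F$, let
$$\pi_F(v)=\prod_{w\in F,\ w\sim v}(1-p(v,w)).$$
We claim that $\sum_{v\in F}\pi_F(v)\ge1$.

Let $Y$ be a random element of $F$ whose law $\nu$ is proportional to $\mu$, and let $Y_{-j}$ denote $Y$ without coordinate $j$. Then
$$\pi_F(v)=\prod_{j=1}^n\Pr[Y_j=v_j\mid Y_{-j}=v_{-j}].$$
Write $H$ for entropy in natural units. Jensen's inequality gives
$$\ln\sum_{v\in F}\pi_F(v)=\ln\mathbb E\frac{\pi_F(Y)}{\nu(Y)}\ge H(Y)-\sum_jH(Y_j\mid Y_{-j}).$$
The right side is nonnegative by the chain rule, since conditioning reduces entropy. This proves the claim.

Apply the claim to each fiber of the projection onto $R$. A neighbor of $v$ lies in the fiber of $v$ exactly when the coordinate in which they differ is outside $R$. Therefore
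$$|U_R|\le\sum_{v\in U}\ \prod_{\substack{w\in U,\ w\sim v\\ \text{differing outside }R}}(1-p(v,w)).$$
Distinct neighbors of $v$ differ from it in distinct coordinates. So the expectation of the product is $\prod_{w\sim v}(1-(1-u)p(v,w))$, and Lemma 2.2 completes the proof. □

### 2.2 The density theorem

**Theorem 2.1** *Let $A_1,\ldots,A_k\subseteq\{0,1\}^n$ have VC dimensions at most $d_1,\ldots,d_k$, and let their union be nonempty with density $\rho$. Then $\sum_iB(d_i,\rho)\ge1$. Consequently $\mathcal C_{\le k}$ has density at most $\rho_k$.*

**Proof:** Choose a nonempty subset $U$ of the union with $e(U)=\rho|U|$. Passing to a component, we may take $U$ connected. By Lemmas 2.1 and 2.3, for each $i$ and each $u$,
$$u^{d_i}|U\cap A_i|\le\mathbb E|(U\cap A_i)_R|\le\mathbb E|U_R|\le\Big(\frac{1+u}2\Big)^{2\rho}|U| .$$
Hence
$$|U\cap A_i|\le B(d_i,\rho)\,|U|. \tag{4}$$
The sets $A_i$ cover $U$, so summing over $i$ proves the theorem. □

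Three classical inequalities are special cases. For $k=1$ the theorem is the bound $\rho\le d$ of [13]. When each $A_i$ is a single vector, it is the edge isoperimetric inequality $\rho\le\frac12\lg k$. When $U$ is a full cube, (4) is the entropy form of Sauer's lemma.

For $K$ classes of dimension $d$, the choice $u=e^{-\lambda}$ gives
$$\rho\le\frac{\lambda d+\ln K}{2\ln\frac2{1+e^{-\lambda}}}\qquad(\lambda>0).$$
The same expression bounds the loss of on-line prediction with $K$ experts, one of whom makes at most $d$ mistakes [19, 8]. That result does not apply here, since a VC class need not have any finite mistake bound.

## 3 Learning decomposable concept classes

### 3.1 A single stage

We need to pass from density to accuracy without the constant factor lost in [2]. The guarantee must also hold when the target is outside the class being tried, because the sample may fit that class by accident. The tail bound below has the form known for random convex programs [7].

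A *$t$-rule* is a function $g$ that assigns a number in $[0,1]$ to each pair $(V,y)$ with $V\subseteq\{0,1\}^{t+1}$ and $y\in\{0,1\}^t$. Given a class $\mathcal H$ and a sample $S=(x,y)$ of size $t$, it defines the randomized hypothesis
$$f_S(x')=g\big(\mathcal H|(x,x'),\,y\big).$$
The $t$-rules form a cube of finite dimension, and $\mathrm{err}(f_S)$ is affine in $g$.

We use the minimax theorem [10] in the following form. Suppose we have a family of continuous convex functions on a compact convex set, and every finite convex combination of them has minimum at most $W$. Then at some point all the functions are at most $W$.

**Lemma 3.1** *Let $r\ge1$ be an integer, $0<\epsilon<1$, $L>0$, and $n\ge(r+\sqrt{2rL}+L)/\epsilon$. There is an $n$-rule such that, for every class $\mathcal H$ of density at most $r$ and every distribution $D$ on $X\times\{0,1\}$,*
$$\Pr_{S\sim D^n}[\,S\text{ fits }\mathcal H\text{ and }\mathrm{err}(f_S)>\epsilon\,]\le e^{-L}.$$
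*Such a rule can be found effectively.*

**Proof:** Let $I=\epsilon n-r-r\ln(\epsilon n/r)$ and $s=\sqrt{2L/r}$. We have $\epsilon n/r\ge1+s+s^2/2$ and $\ln(1+s+s^2/2)<s$, so $I>L$. Fix $\kappa\in(0,1)$ with $\kappa I>L$. Put $m=\lfloor r/\epsilon\rfloor$, and for $t\ge m$ let
$$\phi_t(z)=(1-\kappa z)^{-(t-m)} .$$
Call a pair $(\mathcal H,D)$ as in the statement, over any instance space, a *problem*. The *cost* of a $t$-rule on a problem is
$$\mathbb E\big[\mathbf 1\{S\text{ fits }\mathcal H\}\,\phi_t(\mathrm{err}(f_S))\big].$$
It is a continuous convex function of the rule.

*The one-inclusion rule* [13]. Let $V\subseteq\{0,1\}^{t+1}$ have density at most $r$. By Hall's theorem, a unit charge on each edge can be shared between its ends so that no vertex receives more than $r$. Among all such sharings take the one with the least sum of squared shares. It is unique, so this choice commutes with permutations of the coordinates.

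If both $y0$ and $y1$ lie in $V$, let $g^\circ(V,y)$ be the share of their edge charged to $y0$. If exactly one does, let $g^\circ(V,y)$ be its last bit. In all other cases set $g^\circ=0$. Write $f^\circ$ for the hypotheses of $g^\circ$.

For a sample $S$ of size $t+1$, let $S^j$ omit the $j$th example, and put $\ell_j=|f^\circ_{S^j}(x_j)-y_j|$. If $S$ fits $\mathcal H$, then $\ell_j$ is the charge received by its label vector in direction $j$. Hence $\sum_j\ell_j\le r$.

*A recursion.* Fix a finite mixture of problems. Expectations now include the choice of the problem. Let $W_t$ be the least expected cost of a $t$-rule, so that $W_m\le1$. We claim that
$$W_{t+1}\le\frac{W_t}{1-\kappa r/(t+1)} . \tag{5}$$

Write $Z=\mathrm{err}(f_S)$ and $Z^\circ=\mathrm{err}(f_S^\circ)$. Choose the $t$-rule $g$ to minimize $\mathbb E[\mathbf 1\{S\text{ fits}\}\int_0^Z\phi_{t+1}]$. This rule has cost $W_t$. Indeed, for $t>m$ the integral equals $(\phi_t(Z)-1)/(\kappa(t-m))$, and for $t=m$ all rules have the same cost. The derivative at $g$ in the direction $g^\circ-g$ is nonnegative, so
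$$\mathbb E[\mathbf 1\{S\text{ fits}\}\,\phi_{t+1}(Z)(Z^\circ-Z)]\ge0 .$$
Since $\phi_{t+1}(z)(1-\kappa z)=\phi_t(z)$, this gives
$$\mathbb E[\mathbf 1\{S\text{ fits}\}\,\phi_{t+1}(Z)(1-\kappa Z^\circ)]\le W_t . \tag{6}$$

On a sample $S$ of size $t+1$, put $c_j=1-\kappa\ell_j>0$ and use the hypothesis
$$\frac{\sum_jc_jf_{S^j}}{\sum_jc_j},$$
where the $f_{S^j}$ come from $g$. This is a $(t+1)$-rule, since every trace involved is obtained from $\mathcal H|(x,x')$ by deleting and permuting coordinates.

If $S$ fits, then every $S^j$ fits and $\sum_jc_j\ge t+1-\kappa r$. By convexity of $\phi_{t+1}$, the cost of the new rule is at most
$$\frac1{t+1-\kappa r}\sum_{j=1}^{t+1}\mathbb E\big[\mathbf 1\{S^j\text{ fits}\}\,c_j\,\phi_{t+1}(\mathrm{err}(f_{S^j}))\big].$$
Given the problem and $S^j$, the mean of $c_j$ is $1-\kappa\,\mathrm{err}(f^\circ_{S^j})$. So each term of the sum is at most $W_t$ by (6). This proves (5).

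*The tail bound.* By (5) and the minimax theorem, a single $n$-rule has cost at most $W=\prod_{t=m+1}^n(1-\kappa r/t)^{-1}$ on every problem. For $t>m$ we have $r/t<\epsilon$. By Markov's inequality, the probability in the lemma is at most
$$\prod_{t=m+1}^n\frac{1-\kappa\epsilon}{1-\kappa r/t}
\le\exp\Big(-\kappa\sum_{t=m+1}^n\big(\epsilon-\tfrac rt\big)\Big)
\le\exp\Big(-\kappa\int_{r/\epsilon}^n\big(\epsilon-\tfrac rt\big)dt\Big)=e^{-\kappa I}. \tag{7}$$
This is strictly less than $e^{-L}$.

*Effectiveness.* Given a problem, draw $N$ examples. Form the finite problem whose domain is their index set, whose class is the trace, and whose distribution is uniform on the labeled indices.

With probability at least $1-n^2/N$, $n$ draws from the finite problem have distinct indices. In that case they form a sample from $D$, and the other $N-n$ examples are independent of it. The errors of $f_S$ in the two problems then differ by at most $n/N+N^{-1/2}$ in expectation. As $\phi_n$ is bounded and Lipschitz, the cost of any rule differs from its expected cost on the finite problem by $O(N^{-1/2})$. The constant is computable from $n$ and $\kappa$.

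There are finitely many uniform problems on $N$ points with density at most $r$, and they can be listed. Take $N$ large, and search for a rule with rational values whose cost on each of them is below $W+N^{-1/2}$. One exists by continuity. Since (7) leaves room, it satisfies the lemma. □

### 3.2 The algorithm

For an integer $r\ge1$, let $\mathcal H_r$ be the union of the classes $\mathcal C_k$ with $\rho_k<r$. This is a finite union, possibly empty, and it has density at most $r$ by Theorem 2.1. The condition $\rho_k<r$ says that the rational number $\sum_{i\le k}B(d_i,r)$ is less than 1, so it is decidable. Put
$$L_r=\ln\frac{2r(r+1)}\delta,\qquad \gamma_r=\min\{1,(L_r/r)^{1/3}\},\qquad \epsilon_r=\frac\epsilon{1+3\gamma_r},$$
$$n_r=\big\lceil(r+\sqrt{2rL_r}+L_r)/\epsilon_r\big\rceil .$$

**Algorithm "Capacity-Learner":**

1. Set $r=1$.
2. Extend the sample, if necessary, to $n_r$ examples. Let $S$ be the first $n_r$ examples.
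3. If $S$ does not fit $\mathcal H_r$, add 1 to $r$ and go to step 2.
4. Let $f=f_S$ be given by Lemma 3.1 for the class $\mathcal H_r$ and the parameters $r,\epsilon_r,L_r$.
5. Pick $J=\lceil2L_r/\gamma_r\rceil$ independent uniform thresholds $\tau\in[0,1]$. Draw $N=\lceil32\ln(4J/\delta)/(\gamma_r^2\epsilon)\rceil$ new examples. Among the $J$ sets $\{x:f(x)>\tau\}$, output one with the fewest errors on the new examples.

**Theorem 3.1** Capacity-Learner *pac-learns every decomposable class. If $T\in\mathcal C_{\le k}$, then on every run it halts after at most*
$$\frac1\epsilon\Big(\rho_k+O(\rho_k^{2/3}L^{1/3}+L)\Big),\qquad L=\ln\frac{\rho_k+2}\delta,$$
*examples. If the decomposition is uniform, the learner is effective.*

**Proof:** Lemma 3.1 applies whether or not $T\in\mathcal H_r$. So the probability of reaching step 4 with $\mathrm{err}(f)>\epsilon_r$ is at most $\sum_re^{-L_r}=\delta/2$.

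Suppose then that $\mathrm{err}(f)\le\epsilon_r$, and write $\gamma=\gamma_r$. The mean over $\tau$ of the error of $\{f>\tau\}$ is $\mathrm{err}(f)$. By Markov's inequality, the probability that all $J$ sets have error above $(1+\gamma)\epsilon_r$ is at most
$$(1+\gamma)^{-J}\le e^{-L_r}\le\delta/4 .$$

Consider a set whose error is at most $(1+\gamma)\epsilon_r$, or is greater than $\epsilon=(1+3\gamma)\epsilon_r$. By the Chernoff bound, its measured error reaches or crosses $(1+2\gamma)\epsilon_r$ with probability at most
$$\exp\big(-N(\gamma\epsilon_r)^2/(2\epsilon)\big)\le\exp(-N\gamma^2\epsilon/32)\le\delta/(4J).$$
Hence the output has error at most $\epsilon$, except with probability $\delta/2+\delta/4+\delta/4$.

If $T\in\mathcal C_{\le k}$, every sample fits $\mathcal H_r$ once $r>\rho_k$. So step 4 is reached with $r\le\rho_k+1$. For every such $r$ we have $L_r=O(L)$ and $\ln(4J/\delta)=O(L_r)$. Moreover, each of $\gamma_rr$, $\sqrt{rL_r}$ and $L_r/\gamma_r^2$ is at most $r^{2/3}L_r^{1/3}+L_r$. Thus
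$$\epsilon n_r=r+O(r^{2/3}L_r^{1/3}+L_r),\qquad \epsilon N=O(r^{2/3}L_r^{1/3}+L_r),$$
which gives the bound.

For a uniform decomposition, a trace of $\mathcal H_r$ can be computed by testing every labeling against finitely many classes. So all the steps are effective, and membership in the output is decidable. □

### 3.3 The number of stages

As in [15], stages can be saved by skipping values of the index.

**Corollary 3.1** *For $0<\gamma\le1$, the number of stages can be reduced to $O(\gamma^{-1}\ln(\rho_k+2))$ at the cost of a factor $1+\gamma$ in (2).*

**Proof:** Use only values $r$ of the form $\lceil(1+\gamma)^j\rceil$ with $j\ge0$. The first one above $\rho_k$ is at most $(1+\gamma)\rho_k+1$. The rest of the proof is unchanged. □

## 4 Lower bounds

The bounds of this section apply to all learners, including those that toss coins, stop adaptively, and output randomized hypotheses. Throughout, $\epsilon\in(0,\frac12)$ and $\delta\in(0,1)$ are fixed.

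### 4.1 A hard concept class

Let $Y$ be the disjoint union of the planes $\mathbb F_q^2$ over all primes $q$. For $d\ge1$, let $\mathcal G_d$ consist of all sets of fewer than $d$ points of $Y$, together with the graphs of all polynomials of degree less than $d$ over any one $\mathbb F_q$. Let $\mathcal G_0=\{\emptyset\}$.

The VC dimension of $\mathcal G_d$ is at most $d$. To shatter $d+1$ points, one graph would have to contain all of them and another exactly $d$ of them. But two graphs with $d$ common points coincide.

The instance space consists of a point $*$ and all points $(a,b,z)\in\mathbb F_q^2\times\{0,1\}^q$, over all primes $q$. Set $z_i=0$ for $i>q$. Given $d_1,d_2,\ldots$, let $\mathcal C_i^*$ consist of the concepts
$$T(*)=0,\qquad T(a,b,z)=z_i\oplus\mathbf 1\{(a,b)\in G\},\qquad G\in\mathcal G_{d_i}.$$
Neither duplicating points nor adding a fixed function modulo 2 changes the VC dimension. So $\mathcal C^*=\bigcup_i\mathcal C_i^*$ is a decomposition with the given dimensions. Given $i$ and $d_i$, a consistent concept in $\mathcal C_i^*$, if there is one, can be found in polynomial time by interpolation.

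We use the following sources of independent examples, which depend on a prime $q$ and a number $\alpha\in(0,1]$.

- Under $Q$, an example is $(*,0)$ with probability $1-\alpha$. Otherwise it is a uniform point of $\mathbb F_q^2\times\{0,1\}^q$ with a uniform label.
- Under $Q_i$, the instance is drawn in the same way. A point other than $*$ is labeled $z_i$, flipped with a given probability $p_i\le\frac12$.

Let $\Lambda_i$ be the likelihood ratio of $Q_i$ to $Q$ on the first $n_i$ examples. Each example other than $*$ contributes a factor $2p_i$ if its label differs from $z_i$, and $2(1-p_i)$ otherwise. The law of $\Lambda_i$ is the same for all $q\ge i$.

**Lemma 4.1** *Let $0<\sigma<\frac12$ and $\alpha=2\epsilon/(1-2\sigma)\le1$. Let $I$ be a set of $K$ indices, each with an integer $n_i$ and a number $p_i\in[0,\frac12]$, and put $\beta=\max_i(1-2p_i)$. Let $M,\eta>0$ be such that, for each $i\in I$:*

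1. *either $p_i=0$, or $\Pr[\mathrm{Bin}(n_i,\alpha p_i)>d_i-2]\le\eta$;*
2. *$Q_i[\Lambda_i>M]\le\eta$.*

*Then for every learner there are $i\in I$, $T\in\mathcal C^*_i$ and $P$ for which the probability of halting within $n_i$ examples with error at most $\epsilon$ is at most*
$$3\eta+\frac{M\beta^2}{\sigma^2K}.$$

**Proof:** In this proof $o(1)$ refers to $q\to\infty$, with everything else fixed.

For a hypothesis $f$, let $c_i=\mathbb E[(2f-1)(2z_i-1)]$ under the uniform distribution on $\mathbb F_q^2\times\{0,1\}^q$. By Bessel's inequality, $\sum_{i\in I}c_i^2\le1$. Let $A_i$ be the event that the learner halts within $n_i$ examples and its output satisfies $(1-2p_i)c_i>\sigma$. On any one run, at most $\beta^2/\sigma^2$ of these events occur. Condition 2 gives $Q_i(A_i)\le\eta+MQ(A_i)$. Averaging over $I$, some $i$ has
$$Q_i(A_i)\le\eta+\frac{M\beta^2}{\sigma^2K}. \tag{8}$$
Fix this $i$, and write $p=p_i$ and $n=n_i$.

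We now imitate $Q_i$ by a random target in $\mathcal C_i^*$. If $p=0$, take $G=\emptyset$. Otherwise let $G$ be the graph of a uniformly random polynomial $F$ of degree less than $d_i$ over $\mathbb F_q$. The distribution $P$ gives $*$ with probability $1-\alpha$. Otherwise $a$ and $z$ are uniform, and $b=F(a)$ with probability $p$ (a *flip*), while $b$ is uniform with probability $1-p$.

Form the *ideal* sample by labeling the flips $1-z_i$, and all other points different from $*$ by $z_i$. Its first $n$ examples differ from the true ones with probability at most $n/q$. Run the learner on the ideal sample.

Let $E$ be the event that the first $n$ examples contain at most $d_i-2$ flips and that these have distinct values of $a$. If $p=0$, let $E$ be the sure event. Then $\Pr[E]\ge1-\eta-o(1)$. The values of $F$ at any $d_i$ distinct arguments are independent and uniform. This has two consequences. On $E$, the ideal sample has the same law as under $Q_i$. Also, given a sample in $E$ and the learner's coins, the values of $F$ at arguments not used by flips are uniform and pairwise independent.

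Suppose $E$ holds and the learner outputs $f$ within $n$ examples. Its true error satisfies
$$\mathrm{err}(f)\ge\alpha(1-p)\,\mathbb E_{a,b,z}|f(a,b,z)-z_i|+\alpha p\,\mathbb E_{a,z}|f(a,F(a),z)-(1-z_i)|-\frac1q ,$$
where the second term is absent if $p=0$. The first average equals $(1-c_i)/2$. The second has conditional mean within $n/q$ of $(1+c_i)/2$, and conditional variance at most $1/q$. So, except with probability $o(1)$,
$$\mathrm{err}(f)\ge\frac\alpha2\big(1-(1-2p)c_i\big)-o(1).$$
Since $\epsilon=\frac\alpha2(1-2\sigma)$, for large $q$ an error of at most $\epsilon$ then forces $A_i$.

The probability of success within $n$ examples, averaged over $G$, is therefore at most $Q_i(A_i)+\eta+o(1)$. Take $q$ large, apply (8), and fix a $G$ for which this probability is at most its average. □

### 4.2 The capacity is necessary

**Theorem 4.1** *Let $d_1,d_2,\ldots$ be arbitrary and fix $0<\gamma<1$. For every learner that pac-learns $\mathcal C^*_{\le k}$, there are $T\in\mathcal C^*_{\le k}$ and $P$ for which it draws more than $(1-\gamma)\rho_k/\epsilon$ examples with probability at least $1-\delta-o(1)$, as $k\to\infty$.*

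**Proof:** Write $\rho=\rho_k$, which tends to infinity, and put $n=\lfloor(1-\gamma)\rho/\epsilon\rfloor$. The learner succeeds with probability at least $1-\delta$. So it is enough to make the bound of Lemma 4.1 tend to zero, with $n_i=n$ for all $i$. Fix $\sigma>0$ so small that $\alpha\le1$ and $\alpha n\le(2-\gamma)\rho$.

We have $\sum_{i\le k}B(d_i,\rho)\ge1$, and each $d_i$ in this sum is an integer in $[0,\rho]$. Hence for some $d\le\rho$, the set $I=\{i\le k:d_i=d\}$ has size $K\ge1/((\rho+1)B(d,\rho))$. With $c=1-h(d/2\rho)$ this reads
$$K\ge\frac{2^{2\rho c}}{\rho+1} .$$

Suppose first that $d\ge(1-\gamma/4)\rho$. Take $p_i=\frac12$ and $M=1$, so that $\Lambda_i=1$ and $\beta=0$. The expected number of flips is at most $(1-\gamma/2)\rho\le d-\gamma\rho/4$. By Chebyshev's inequality the lemma applies with $\eta=o(1)$.

Suppose now that $d<(1-\gamma/4)\rho$. Then $c$ is bounded below by a positive constant depending only on $\gamma$. Take $p_i=d/2\rho$ if $d\ge\sqrt\rho$, and $p_i=0$ otherwise. In the former case the expected number of flips is at most $(1-\gamma/2)d$. So in both cases condition 1 holds with $\eta=o(1)$, and $1-h(p_i)=c+o(1)$.

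Under $Q_i$, the variable $\lg\Lambda_i$ is a sum of independent terms. Its mean is
$$\alpha n(1-h(p_i))\le(2-\gamma)\rho(c+o(1)),$$
and its variance is $O(\alpha n)=O(\rho)$. Thus condition 2 holds with $M=2^{(2-\gamma/2)\rho c}$ and $\eta=o(1)$. Finally,
$$M/K\le(\rho+1)2^{-\gamma\rho c/2}\to0 .$$
□

### 4.3 The price of not knowing the size

We return to the case $d_i=i$, and allow the output to be a randomized hypothesis. We say that $n$ examples *suffice* if every decomposition with these dimensions has a pac-learner that always halts within $n$ examples on the targets in question. We say that $n$ examples are *necessary* if, for the decomposition of $\mathcal C^*$, every pac-learner draws more than $n$ with probability at least $1-\delta-o(1)$ on some such target and some distribution.

**Theorem 4.2** *Let $d_i=i$, fix $0<\gamma<1$, and let $k$ be large.*

1. *If the learner is told that $T\in\mathcal C_k$, then $(k+O(\sqrt k))/\epsilon$ examples suffice.*
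2. *If it is told only that $T\in\mathcal C_{\le k}$, then $\big(k+(1+\gamma)\sqrt{\tfrac12k\ln k}\big)/\epsilon$ examples suffice, and $\big(k+(1-\gamma)\sqrt{\tfrac12k\ln k}\big)/\epsilon$ are necessary.*
3. *If it is told nothing, then $\big(k+(1+\gamma)\sqrt{2k\ln k}\big)/\epsilon$ examples suffice for $T\in\mathcal C_k$. For each learner, $\big(k+(1-\gamma)\sqrt{k\ln k}\big)/\epsilon$ are necessary for infinitely many $k$.*

**Proof:** We begin with the upper bounds. The class $\mathcal C_k$ has density at most $k$, so part 1 is Lemma 3.1 with $L=\ln\frac1\delta$.

For part 2, write $\rho=\rho_k=k+s$. Pinsker's inequality gives $B(d,\rho)\le\exp(-(\rho-d)^2/\rho)$ for $d\le\rho$. Hence
$$1\le\sum_{j\ge0}e^{-(s+j)^2/\rho}\le e^{-s^2/\rho}(1+\sqrt\rho).$$
So $s^2\le\rho\ln(1+\sqrt\rho)$, and therefore $s\le(1+o(1))\sqrt{\frac12k\ln k}$. Apply Theorem 2.1, and then Lemma 3.1 with $r=\lceil\rho\rceil$ and $L=\ln\frac1\delta$.

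For part 3, try $\mathcal C_1,\mathcal C_2,\ldots$ in turn on one growing sample. For $\mathcal C_j$ use the sample size and the rule of Lemma 3.1, with $r=j$ and $L=\ln(4j\ln^2(j+1)/\delta)$. Output the hypothesis of the first class that fits. Since $\sum_j1/(j\ln^2(j+1))<4$, the failure probability is at most $\delta$. The learner halts by stage $k$, where $L=(1+o(1))\ln k$.

We prove the two lower bounds together. Let $\theta=\frac12$ for part 2 and $\theta=1$ for part 3. Take $I=\{i:k-k^\theta/2<i\le k\}$, so that $K\sim k^\theta/2$. For part 2, let every $n_i$ be the claimed bound for $k$, rounded down. For part 3, let $n_i$ be the claimed bound for the index $i$, rounded down. In both cases, uniformly over $I$,
$$\epsilon n_i=i+(1-\gamma+o(1))\sqrt{\theta\,i\ln k}.$$

Take $\sigma=k^{-1/2}$. Then $\alpha\le1$ for large $k$, and $\alpha n_i=2\epsilon n_i+O(\sqrt k)$. Define $p_i$ by
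$$\alpha p_in_i=i-\sqrt k\,(\ln k)^{1/4}.$$
By Chebyshev's inequality, condition 1 of Lemma 4.1 holds with $\eta=o(1)$. Also
$$1-2p_i=(1-\gamma+o(1))\sqrt{\theta(\ln k)/i}.$$
Under $Q_i$, the mean of $\ln\Lambda_i$ is
$$(1+o(1))\,\alpha n_i\frac{(1-2p_i)^2}2=\big((1-\gamma)^2+o(1)\big)\theta\ln k ,$$
and its variance is $O(\alpha n_i(1-2p_i)^2)=O(\ln k)$. So condition 2 holds with $M=k^{(1-\gamma)\theta}$ and $\eta=o(1)$. Finally,
$$\frac{M\beta^2}{\sigma^2K}=O(k^{-\gamma\theta}\ln k)\to0 .$$
Lemma 4.1 now gives part 2. For part 3 it gives a hard index in $(k/2,k]$ for every large $k$, and hence infinitely many hard indices. □

## 5 Conclusions

The worst-case sample complexity of learning a decomposable class is, to first order, its capacity divided by $\epsilon$. This holds for every sequence of dimensions, and one dynamic learner attains it for all $k$ at once. The reason is combinatorial: the capacity bounds the edge density of a union of VC classes. For the decompositions of [15], ignorance of the target's size costs nothing in the leading term, but it provably increases the next one.

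Three problems remain open. We have not determined the constant in part 3 of Theorem 4.2, which lies between $1$ and $\sqrt2$. We do not know the exact leading term when $\ln\frac1\delta$, $\ln k$ and the dimensions all have the same order. Nor do we know whether the leading term $\rho_k/\epsilon$ can be attained in polynomial time when consistent concepts can be found in polynomial time.

## References

[1] S. Aaronson, L. L. Lee, and J. Li. Sparsity and out-of-distribution generalization. arXiv:2603.07388, 2026.

[2] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. In *FOCS*, 2023.

[3] J. Asilis, S. Devic, S. Dughmi, V. Sharan, and S.-H. Teng. Regularization and optimal multiclass learning. In *COLT*, 2024.

[4] G. M. Benedek and A. Itai. Nonuniform learnability. In *ICALP*, pages 82–92, 1988.

[5] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

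[6] O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In *COLT*, 2020.

[7] M. C. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, 19, 2008.

[8] N. Cesa-Bianchi, Y. Freund, D. Haussler, D. P. Helmbold, R. E. Schapire, and M. K. Warmuth. How to use expert advice. *Journal of the ACM*, 44, 1997.

[9] A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82, 1989.

[10] K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 39, 1953.

[11] S. Hanneke. The optimal sample complexity of PAC learning. *Journal of Machine Learning Research*, 17(38):1–15, 2016.

[12] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69, 1995.

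[13] D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 115, 1994.

[14] Y. Li, P. M. Long, and A. Srinivasan. The one-inclusion graph algorithm is near-optimal for the prediction model of learning. *IEEE Transactions on Information Theory*, 47, 2001.

[15] N. Linial, Y. Mansour, and R. L. Rivest. Results on learnability and the Vapnik-Chervonenkis dimension. In *FOCS*, 1988.

[16] M. E. Mathiasen, J. Qian, and N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.

[17] D. Schuurmans and R. Greiner. Sequential PAC learning. In *COLT*, pages 377–384, 1995.

[18] R. Smolensky. Well-known bound for the VC-dimension made easy. *Computational Complexity*, 6, 1997.

[19] V. Vovk. Aggregating strategies. In *COLT*, 1990.

[20] P. Wu. Polynomial-in-$r$ bounds for forbidden traces of uniform hypergraphs. arXiv:2610.08151, 2026.
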